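\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Tay}{\mathcal{T}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{A Two-Way Equivalence Between Time Domain Model Order Reduction
and Moment Matching for LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
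Hund and Saak showed that their variant of the time domain model order
reduction (MOR) of Jiang and Chen is a moment matching method, for constant
inputs and classical orthogonal polynomials, assuming distinct expansion points
in the Jacobi case. We determine the projection space for every polynomial
basis and every input, whenever the underlying Sylvester equation is uniquely
solvable. This shows that their conjecture on the original method is false as
stated, and true once the expansion point zero is deleted. We then prove a
converse. On a time interval of length $T$, any $r$ expansion points that are
closed under conjugation and have modulus at least $16r/T$ are produced by
their variant, with the orthogonal polynomials of a suitable, in general
nonclassical, positive weight. The threshold is optimal up to an absolute
constant. Finally, we prove the distinctness hypothesis for Legendre and
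Chebychev polynomials of all orders, and we give Jacobi polynomials for which
it fails.
\end{abstract}

\noindent\textbf{Keywords:} time domain model order reduction, moment matching,
Sylvester equation, orthogonal polynomials

\section{Introduction}\label{sec:intro}

We consider linear time-invariant (LTI) systems
\begin{equation}\label{eq:LTI}
  E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(t_0)=x_0,
\end{equation}
with $E,A\in\R^{n\times n}$, $B\in\R^{n\times p}$ and $C\in\R^{q\times n}$.
Projection based MOR chooses real matrices $V,W$ with $n$ rows and few columns.
It replaces \eqref{eq:LTI} by the reduced order model (ROM) with matrices
\begin{equation}\label{eq:ROM}
  E_r=W^TEV,\qquad A_r=W^TAV,\qquad B_r=W^TB,\qquad C_r=CV.
\end{equation}
The two systems have the transfer functions
\[
  G(s)=C(sE-A)^{-1}B,\qquad G_r(s)=C_r(sE_r-A_r)^{-1}B_r .
\]

In moment matching, $V$ spans a rational Krylov subspace, so that $G_r$
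interpolates $G$ at chosen expansion points (see, e.g.
\cite[Chapter~11]{Ant05}). The iterative rational Krylov algorithm (IRKA)
\cite{GugAB08} adapts these points to the system. The time domain approach of
Jiang and Chen \cite{JiaC12} instead builds $V$ from the coefficients of an
expansion of the state in orthogonal polynomials.

For a Laguerre based method, Eid \cite{Eid09} proved that the two approaches
agree. Hund and Saak \cite{HunS18} wrote the method of \cite{JiaC12} as a
Sylvester equation (SYLTDMOR1) and introduced a variant (SYLTDMOR2). Their main
result \cite[Theorem~4.4]{HunS18} identifies SYLTDMOR2 with moment matching for
single-input single-output systems and Hermite, Laguerre and Jacobi
polynomials. Its proof takes a constant input. In the Jacobi case it assumes
that certain eigenvalues are distinct, which is checked numerically for
Legendre and Chebychev polynomials up to order $1000$. The analogous statement
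for SYLTDMOR1 is \cite[Conjecture~4.5]{HunS18}. The result goes in one
direction only, and \cite{HunS18} concludes from it that time domain MOR is a
rather limited special case of moment matching.

The link between Sylvester equations and rational Krylov subspaces is due to
Gallivan, Vandendorpe and Van Dooren \cite{GalVV04}. Opmeer \cite{Opm12} and
Bertram and Fa{\ss}bender \cite{BerF20} related MOR by Runge--Kutta snapshots
to moment matching. Under an observability assumption,
\cite[Lemma~2.2]{BerF20} allows multiple and infinite expansion points, and it
is noted there that the point zero cannot be reached. For constant inputs, the
distinctness hypothesis could also be removed from \cite[Theorem~4.4]{HunS18}
by such results, so we do not regard this step alone as new.

We improve the theorem of Hund and Saak in three ways.
\begin{itemize}
\item Theorem~\ref{thm:forward} gives the projection space of both methods for
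all polynomial bases and inputs, assuming only unique solvability (and an
invertible $A$ for SYLTDMOR1). For a single input and $x_0=0$, the expansion
points that are lost are given by the greatest common divisor of two explicit
polynomials. Corollary~\ref{cor:conj} refutes the conjecture and proves its
corrected form.
\item Theorem~\ref{thm:converse}, our main result, is the converse. Every set
of $r$ nonzero expansion points that is closed under conjugation arises from
SYLTDMOR2 for some positive weight, on any interval of length
$T\ge 16r/\min_k|s_k|$. The linear growth in $r$ is necessary. The weight is in
general not classical, so the small matrix in the Sylvester equation is
Hessenberg instead of tridiagonal. We know of no earlier converse of this kind.
\item Proposition~\ref{prop:classical} proves, for all orders, the distinctness
observed numerically in \cite{HunS18}. Section~\ref{sec:ex2} shows that it
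fails for some Jacobi polynomials of order four.
\end{itemize}

Section~\ref{sec:tdmor} recalls the two time domain methods, and
Section~\ref{sec:structure} turns them into a polynomial congruence.
Section~\ref{sec:mm} proves both directions of the equivalence and treats the
classical families. Section~\ref{sec:examples} contains three exact examples,
and Section~\ref{sec:conclusion} concludes.

\section{Time Domain MOR Based on Orthogonal Polynomials}\label{sec:tdmor}

Let $\Pol_m$ denote the real polynomials of degree at most $m$. Let
$g_0=1,g_1,g_2,\dots$ be real polynomials with $\deg g_i=i$. There are unique
coefficients $h_{ik}$ such that
\begin{equation}\label{eq:rec}
  g_i=\sum_{k=1}^{i+1}h_{ik}\,\dot g_k ,
\end{equation}
and we put $h_{ik}=0$ for $k>i+1$. For the classical families and $i\ge1$,
\eqref{eq:rec} is the differential recurrence
$g_i=\alpha_i\dot g_{i+1}+\beta_i\dot g_i+\gamma_i\dot g_{i-1}$ of
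\cite[Table~1]{HunS18}. For other families it has more terms, but the methods
below are defined in the same way.

Both methods replace the input by a polynomial
$u_r=\sum_{i=1}^m w_i\dot g_i\in\Pol_{m-1}^p$ and the state by a polynomial
$X\in\Pol_m^n$. They require the coefficients of $\dot g_1,\dots,\dot g_m$ in
$E\dot X-AX-Bu_r$ to vanish.

\paragraph{SYLTDMOR1.} Here $r\ge2$, $m=r-1$, $X=\sum_{i=0}^{r-1}v_ig_i$ and
$X(t_0)=x_0$. After the initial condition is multiplied by $A$, the matrix
$\tilde V=[v_0,\dots,v_{r-1}]$ solves
\begin{equation}\label{eq:syl1}
  A\tilde V\tilde E+E\tilde V\tilde A=[Ax_0,Bw_1,\dots,Bw_{r-1}],
  \qquad \tilde A=\diag(0,I_{r-1}).
\end{equation}
The row of $\tilde E$ with index $i=0,\dots,r-1$ is
$[g_i(t_0),-h_{i1},\dots,-h_{i,r-1}]$. Whenever we consider SYLTDMOR1, we
assume that $A$ is invertible. Then \eqref{eq:syl1} is equivalent to the linear
system of \cite{JiaC12}.

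\paragraph{SYLTDMOR2.} Here $r\ge1$, $m=r$, $X=\sum_{i=1}^{r}v_ig_i$ and
$x_0=0$. The matrix $\hat V=[v_1,\dots,v_r]$ solves
\begin{equation}\label{eq:syl2}
  A\hat V\hat E+E\hat V=[Bw_1,\dots,Bw_r],\qquad
  \hat E=-S,\quad S=(h_{ik})_{i,k=1}^r .
\end{equation}

In both cases $V$ is a real basis of the span of the $v_i$. We write $\Vs$ for
their complex span. The usual choice is $W=V$, but we allow any $W$.

\section{Structure Exploitation by a Polynomial Transform}\label{sec:structure}

\subsection{Reduction to a Congruence}

Put $\pi=\dot g_{m+1}$, which has degree $m$. Define a linear functional $\ell$
with $\ell(1)=1$ by
\[
  \ell(f)=
  \begin{cases}
    f(t_0)&\text{for SYLTDMOR1},\\
    \text{the coefficient of $g_0$ in $f$}&\text{for SYLTDMOR2}.
  \end{cases}
\]
If the $g_i$ are orthogonal for a weight $\rho$, the second functional is
$\int f\rho\,dt/\int\rho\,dt$. Both methods ask for $X\in\Pol_m^n$ and
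$\tau\in\R^n$ with
\begin{equation}\label{eq:tau}
  E\dot X-AX-Bu_r=\tau\pi,\qquad \ell(X)=x_0 .
\end{equation}
They are therefore tau methods in the sense of Lanczos \cite{Lan38}.

For a scalar or vector polynomial $f$, we set
\[
  f^\sharp(z)=\sum_{k\ge0}\ell\bigl(f^{(k)}\bigr)z^k .
\]
For point evaluations this transform is classical in the study of collocation
methods \cite{Nor75}. Sums of the same type give the spectral determinants of
tau methods (see, e.g. \cite{BurFLV26}). Since $\ell(1)=1$, the transform
preserves degrees and is a bijection of each $\Pol_d$. It satisfies
\begin{equation}\label{eq:shift}
  f^\sharp=\ell(f)+z\,(\dot f)^\sharp .
\end{equation}

Let $\chi$ be the monic multiple of $\pi^\sharp$, and let $\omega=u_r^\sharp$.
We write
\[
  \chi(z)=\prod_\zeta(z-\zeta)^{m_\zeta},\qquad \sum_\zeta m_\zeta=m .
\]
The numbers $s=1/\zeta$, with multiplicities $m_\zeta$ and $1/0=\infty$, are
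the \emph{expansion points} of the method. None of them is zero.

\begin{lemma}\label{lem:congruence}
A polynomial $X\in\Pol_m^n$ with $\ell(X)=x_0$ solves \eqref{eq:tau} for some
$\tau$ if and only if $Y=(\dot X)^\sharp\in\Pol_{m-1}^n$ satisfies
\begin{equation}\label{eq:cong}
  (E-zA)Y(z)\equiv b(z)\pmod{\chi(z)},\qquad b(z)=B\omega(z)+Ax_0 .
\end{equation}
The space $\Vs$ is spanned by $x_0$ and the coefficients of $Y$.
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, $X^\sharp=x_0+zY$, so $X$ and $Y$ determine each other.
The transform of $E\dot X-AX-Bu_r$ is $(E-zA)Y-b$. This has degree at most $m$,
so it is a constant vector times $\pi^\sharp$ exactly when \eqref{eq:cong}
holds. The span of the coefficients of a vector polynomial does not depend on
the polynomial basis. Hence it is the same for $X$ and $X^\sharp$.
\end{proof}

\subsection{Eigenvalues of the Small Matrix Pencils}

\begin{lemma}\label{lem:pencil}
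For SYLTDMOR2, $\det(zI_r-S)=\chi(z)$, and the expansion points are the
eigenvalues of the pencil $(-I_r,\hat E)$. For SYLTDMOR1, the eigenvalues of
$(-\tilde A,\tilde E)$ are the $r-1$ expansion points together with a simple
eigenvalue $0$.
\end{lemma}

\begin{proof}
Multiplication by $z$ on $\R[z]/(\chi)$ has characteristic polynomial $\chi$.
The polynomials $(\dot g_k)^\sharp$, $1\le k\le m$, are a basis of this space.

For SYLTDMOR2 we have $\ell(g_i)=0$ for $i\ge1$. By \eqref{eq:shift} and
\eqref{eq:rec},
\[
  z(\dot g_i)^\sharp=g_i^\sharp\equiv\sum_{k=1}^rh_{ik}(\dot g_k)^\sharp
  \pmod\chi,\qquad 1\le i\le r .
\]
So $S$ represents multiplication by $z$, and
$\det(I_r+s\hat E)=\prod_\zeta(1-s\zeta)^{m_\zeta}$.

For SYLTDMOR1, the rows of $\tilde A+s\tilde E$ represent the map
$f\mapsto\bigl(s\ell(f),\,(\dot f-sf)^\sharp\bmod\chi\bigr)$ on $\Pol_m$, in
bases that do not depend on $s$. Writing $f^\sharp=c+zY$, this map becomes
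$(c,Y)\mapsto(sc,(1-sz)Y-sc)$. It is block triangular, so
$\det(\tilde A+s\tilde E)$ is a nonzero constant times
$s\prod_\zeta(1-s\zeta)^{m_\zeta}$.
\end{proof}

\section{Moment Matching and its Relation to Time Domain MOR}\label{sec:mm}

\subsection{Moment Matching}

The variable $z=1/s$ lets us treat finite and infinite expansion points
together. Put
\[
  H(z)=C(E-zA)^{-1}B=z^{-1}G(1/z),
\]
and define $H_r$ likewise. We say that $k$ moments match at $s=1/\zeta$ if
$H-H_r=O((z-\zeta)^k)$. For $\zeta\ne0$ this means that $G-G_r$ vanishes to
order $k$ at $s$. For $\zeta=0$ it means that $k$ Markov parameters agree.

Suppose that $E-\zeta A$ is invertible, and let $b$ be a vector polynomial. We
denote by $\Tay_k(\zeta;b)$ the span of the first $k$ Taylor coefficients of
$(E-zA)^{-1}b(z)$ at $\zeta$. For $p=1$ and $b=B$, these coefficients are
\begin{equation}\label{eq:taylor}
  \bigl((E-\zeta A)^{-1}A\bigr)^j(E-\zeta A)^{-1}B,\qquad 0\le j<k .
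\end{equation}
If $s=1/\zeta$ is finite, then $(E-\zeta A)^{-1}A=-sI-s^2(A-sE)^{-1}E$. With
$\Kr_k(M,v)=\spn\{v,\dots,M^{k-1}v\}$ we obtain the usual Krylov subspaces
\[
  \Tay_k(1/s;B)=\Kr_k\bigl((A-sE)^{-1}E,(A-sE)^{-1}B\bigr),\qquad
  \Tay_k(0;B)=\Kr_k(E^{-1}A,E^{-1}B).
\]
For a polynomial $d(z)=\prod_\zeta(z-\zeta)^{k_\zeta}$, the rational Krylov
subspace of one-sided moment matching at the points $1/\zeta$ is thus
\[
  \Kr(d)=\sum_\zeta\Tay_{k_\zeta}(\zeta;B).
\]
We call a single-input system \emph{controllable} if $E$ is invertible and the
pair $(E^{-1}A,E^{-1}B)$ is controllable. The following fact is standard.

\begin{lemma}\label{lem:dim}
Let the system be controllable, and let $E-\zeta A$ be invertible at the roots
of $d$. If $\deg d\le n$, then $\dim\Kr(d)=\deg d$. If $\deg d<n$ and $A$ is
invertible, then $A^{-1}B\notin\Kr(d)$.
\end{lemma}

\begin{proof}
The vectors \eqref{eq:taylor} and $A^{-1}B$ have the form
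$f(E^{-1}A)E^{-1}B$ with $f(x)=x^j(1-\zeta x)^{-j-1}$ and $f(x)=1/x$,
respectively. These functions are linearly independent, as their poles and
their growth at infinity show. Multiplication by
$\prod_\zeta(1-\zeta x)^{k_\zeta}$ turns those of the first kind into
polynomials of degree less than $\deg d$. With one more factor $x$, all of them
become polynomials of degree at most $\deg d$. By controllability, no nonzero
polynomial in $E^{-1}A$ of degree less than $n$ annihilates $E^{-1}B$.
\end{proof}

\subsection{From Time Domain MOR to Moment Matching}

Lemma~\ref{lem:congruence} describes $Y$ as a Hermite interpolant. This gives
the first direction of the equivalence.

\begin{theorem}[Time domain MOR is moment matching]\label{thm:forward}
Let $g_i$ be any real polynomials with $\deg g_i=i$ and $g_0=1$. Consider
SYLTDMOR2, or SYLTDMOR1 with invertible $A$, with any input polynomial $u_r$.
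The Sylvester equation is uniquely solvable if and only if $E-\zeta A$ is
invertible at every root $\zeta$ of $\chi$. Assume this, and in the statements
on moments assume the same for $E_r-\zeta A_r$.
\begin{enumerate}
\item[(a)] For any number of inputs and outputs,
\[
  \Vs=\spn\{x_0\}+\sum_\zeta\Tay_{m_\zeta}(\zeta;B\omega+Ax_0).
\]
If $x_0=0$, the ROM satisfies the tangential conditions
$(H-H_r)\,\omega=O((z-\zeta)^{m_\zeta})$ at every root $\zeta$.
\item[(b)] Let $p=1$ and $x_0=0$, and write
$\chi/\gcd(\chi,\omega)=\prod_\zeta(z-\zeta)^{k_\zeta}$. Then
\[
  \Vs=\Kr\bigl(\chi/\gcd(\chi,\omega)\bigr),
\]
and $k_\zeta$ moments match at $1/\zeta$. In particular $\Vs=\Kr(\chi)$ for
every nonzero constant input, whatever the multiplicities $m_\zeta$ are.
\item[(c)] If, in (b), the system is controllable and $n\ge m$, then
$\dim\Vs=m-\deg\gcd(\chi,\omega)$. Hence $\Vs=\Kr(\chi)$ if and only if $\chi$
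and $\omega$ have no common root.
\end{enumerate}
\end{theorem}

\begin{proof}
By Hermite interpolation, the Taylor coefficients of $Y$ of order less than
$m_\zeta$ at the roots $\zeta$ are the coefficients of $Y$ in some basis of the
complex polynomials of degree less than $m$. In these unknowns, \eqref{eq:cong}
splits into one block triangular system for each $\zeta$, with diagonal blocks
$E-\zeta A$. This proves the solvability criterion. It also gives
\begin{equation}\label{eq:local}
  Y(z)=(E-zA)^{-1}b(z)+O\bigl((z-\zeta)^{m_\zeta}\bigr),
\end{equation}
and the formula for $\Vs$ follows from Lemma~\ref{lem:congruence}.

Let $x_0=0$. We have $Y=VY_r$ for a polynomial $Y_r$. Multiplying
\eqref{eq:cong} by $W^T$ gives $(E_r-zA_r)Y_r\equiv B_r\omega\pmod\chi$. So
\eqref{eq:local} holds for the ROM as well. Both $H\omega$ and $H_r\omega$
therefore equal $CY=C_rY_r$ up to $O((z-\zeta)^{m_\zeta})$. This proves (a).

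For (b), the case $\omega=0$ is trivial. Otherwise write
$\omega=(z-\zeta)^e\omega_1$ with $\omega_1(\zeta)\ne0$, so that
$k_\zeta=\max\{m_\zeta-e,0\}$. Multiplication by $\omega_1$ acts on Taylor
coefficients as an invertible triangular matrix, and multiplication by
$(z-\zeta)^e$ shifts them by $e$ places. Hence
$\Tay_{m_\zeta}(\zeta;B\omega)=\Tay_{k_\zeta}(\zeta;B)$. Dividing the
conditions in (a) by $\omega$ gives the moments. A constant $u_r$ has
$\omega=u_r$. Part (c) follows from Lemma~\ref{lem:dim}.
\end{proof}

\begin{remark}
Theorem~4.4 of \cite{HunS18} is stated for piecewise constant inputs and proved
for $u=1$. Inputs with jumps can behave differently. Let $u_r$ be the
orthogonal projection of $u$ onto $\Pol_{m-1}$ for a positive weight, and split
the interval into $m$ pieces. No nonzero element of $\Pol_{m-1}$ is orthogonal
to all step functions on these pieces, since it would have $m$ zeros. So the
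step functions project onto all of $\Pol_{m-1}$, and every real proper divisor
of $\chi$ occurs as $\omega$. On the other hand, the inputs that lose a point
lie in the finitely many proper subspaces $\omega(\zeta)=0$.
\end{remark}

Conjecture~4.5 of \cite{HunS18} asserts, for Laguerre polynomials and for
Legendre and Chebychev polynomials with odd $r$, that SYLTDMOR1 with $x_0=0$ is
moment matching at the eigenvalues of $(-\tilde A,\tilde E)$. One of these
eigenvalues is $0$.

\begin{corollary}[The conjecture on SYLTDMOR1]\label{cor:conj}
Let $p=1$ and $x_0=0$, let the input be a nonzero constant, let $A$ be
invertible, and let \eqref{eq:syl1} be uniquely solvable. For every polynomial
basis and every $r\ge2$, the space $\Vs$ is the rational Krylov subspace of the
$r-1$ \emph{nonzero} eigenvalues of $(-\tilde A,\tilde E)$. If the system is
controllable and $n\ge r$, then $A^{-1}B\notin\Vs$. Thus the conjecture is
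false as stated, and true once the eigenvalue $0$ is deleted.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:pencil}, Theorem~\ref{thm:forward}(b) and
Lemma~\ref{lem:dim}. The Krylov subspace at the point $0$ contains $A^{-1}B$.
\end{proof}

The numerical evidence in \cite[Figure~1]{HunS18} concerns the observability of
the pair $\bigl(-\tilde A\tilde E^{-1},[0,w_1,\dots,w_{r-1}]\tilde E^{-1}\bigr)$.
Both matrices annihilate the first column of $\tilde E$, so in exact arithmetic
this pair is never observable.

\subsection{From Moment Matching to \emph{SYLTDMOR2}}\label{sec:converse}

We now ask which polynomials $\chi$ occur in SYLTDMOR2 when the $g_i$ are
orthogonal for a positive weight on a compact interval $I$ of length $T$. We
use two classical tools.

\begin{theorem}[Grace--Walsh--Szeg\H{o}, e.g. {\cite[Section~3.4]{RahS02}}]
\label{thm:GWS}
Let $\Phi(\xi_1,\dots,\xi_r)$ be a symmetric polynomial of degree at most one
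in each variable. If $\xi_1,\dots,\xi_r$ lie in a closed disc, then
$\Phi(\xi_1,\dots,\xi_r)=\Phi(\xi,\dots,\xi)$ for some $\xi$ in that disc.
\end{theorem}

The second tool comes from the theory of moment spaces (see, e.g.
\cite{KarS66}). We include its proof.

\begin{lemma}\label{lem:weight}
Let $\Lambda(f)=\sum_{i=0}^r\mu_if(y_i)$, where $\mu_i>0$ and the $y_i$ are
distinct interior points of $I$. Then there is a polynomial $\rho$, positive on
$I$, with $\int_If\rho\,dt=\Lambda(f)$ for all $f\in\Pol_{2r+1}$.
\end{lemma}

\begin{proof}
The functionals $f\mapsto\int_If\rho\,dt$, with $\rho$ a polynomial positive on
$I$, form a convex cone in the dual of $\Pol_{2r+1}$. The cone is open, because
every functional is represented by an element of $\Pol_{2r+1}$ and small
perturbations of $\rho$ stay positive. If $\Lambda$ were outside the cone,
separation would give $0\ne f\in\Pol_{2r+1}$ with $\Lambda(f)\le0$ and
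$\int_If\rho\,dt\ge0$ for all such $\rho$. By the Weierstrass theorem $f\ge0$
on $I$. Then every $y_i$ is at least a double zero of $f$. This gives $2r+2$
zeros, a contradiction.
\end{proof}

The idea is to fix $g_{r+1}$ as a Hermite polynomial and to encode the
expansion points in the weights of its Gauss rule. Let $\He_j$ be the monic
orthogonal polynomials of the standard Gaussian measure $\Gamma$. They satisfy
\begin{equation}\label{eq:hermite}
  \int\He_i\He_j\,d\Gamma=j!\,\delta_{ij},\qquad \He_j'=j\He_{j-1},\qquad
  \He_r(t+y)=\sum_{j=0}^r\binom rj\He_j(t)\,y^{r-j}.
\end{equation}
The zeros of $\He_r$ and $\He_{r+1}$ lie in $(-2\sqrt r,2\sqrt r)$. This is
Gershgorin's theorem for their Jacobi matrices, which have zero diagonal and
off-diagonal entries $\sqrt1,\sqrt2,\dots$, the largest being at most
$\sqrt r$. We write $e_j$ for the elementary symmetric polynomials.

\begin{lemma}\label{lem:positive}
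Let $\prod_{k=1}^r(z-\zeta_k)=\sum_{j=0}^rd_jz^{r-j}$ have real coefficients,
and let $|\zeta_k|\le1/(4\sqrt r)$ for all $k$. Then
$h=\sum_{j=0}^rd_j\He_j$ is positive on $[-2\sqrt r,2\sqrt r]$.
\end{lemma}

\begin{proof}
Fix $t$ in this interval. We have $h(t)=\Phi(\zeta_1,\dots,\zeta_r)$ with
$\Phi=\sum_j(-1)^j\He_j(t)\,e_j$, and Theorem~\ref{thm:GWS} applies to $\Phi$.
By \eqref{eq:hermite},
\[
  \Phi(\xi,\dots,\xi)=(-\xi)^r\He_r(t-1/\xi)\quad(\xi\ne0),\qquad
  \Phi(0,\dots,0)=1 .
\]
For $0<|\xi|\le1/(4\sqrt r)$ we have $|t-1/\xi|\ge2\sqrt r$, so this value is
not zero. Hence $\Phi(\theta\zeta_1,\dots,\theta\zeta_r)\ne0$ for
$0\le\theta\le1$. This function of $\theta$ is real, continuous and equal to
$1$ at $\theta=0$. So it is positive at $\theta=1$.
\end{proof}

For the matching lower bound we need a zero-free disc of the truncated
exponential series, a weak form of a well-known result of Szeg\H{o}.

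\begin{lemma}\label{lem:exp}
The polynomial $\sum_{j=0}^r\xi^j/j!$ has no zero with $|\xi|\le(r+1)/4$.
\end{lemma}

\begin{proof}
Using $(r+1)!\ge((r+1)/e)^{r+1}$, we find
\[
  \Bigl|1-e^{-\xi}\sum_{j=0}^r\frac{\xi^j}{j!}\Bigr|
  =\Bigl|\int_0^\xi\frac{e^{-x}x^r}{r!}\,dx\Bigr|
  \le\frac{e^{|\xi|}|\xi|^{r+1}}{(r+1)!}
  \le\Bigl(\frac{e^{5/4}}4\Bigr)^{r+1}<1 .\qedhere
\]
\end{proof}

These preparations lead to the main result.

\begin{theorem}[Moment matching is time domain MOR]\label{thm:converse}
Let $r\ge1$, and let $I$ be a compact interval of length $T>0$.
\begin{enumerate}
\item[(a)] Let $s_1,\dots,s_r\in\C\cup\{\infty\}$ be closed under conjugation,
counting repetitions, and suppose that
\[
  |s_k|\ge\frac{16r}{T},\qquad k=1,\dots,r .
\]
Then there is a polynomial weight $\rho$, positive on $I$, whose orthogonal
polynomials give SYLTDMOR2 of order $r$ exactly the expansion points
$s_1,\dots,s_r$. For a nonzero constant input, and for every single-input
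system for which all $E-s_k^{-1}A$ are invertible, $\Vs$ is the rational Krylov
subspace of these points.
\item[(b)] For every positive weight on $I$, every real expansion point of
SYLTDMOR2 of order $r$ satisfies $|s|>(r+1)/(4T)$. Hence the threshold in (a)
is optimal up to an absolute constant.
\end{enumerate}
In particular, a list of points that is closed under conjugation arises from
SYLTDMOR2, for some positive weight on some compact interval, if and only if it
does not contain $0$.
\end{theorem}

\begin{proof}
(a) Translating the weight does not change $\chi$. Stretching it by a factor
$\lambda>0$ multiplies $T$ and all roots of $\chi$ by $\lambda$. We may
therefore assume $I=[-2\sqrt r,2\sqrt r]$. Then the numbers $\zeta_k=1/s_k$
satisfy $|\zeta_k|\le T/(16r)=1/(4\sqrt r)$. Let $d_j$ and $h$ be as in
Lemma~\ref{lem:positive}.

Let $y_0,\dots,y_r$ be the zeros of $\He_{r+1}$, and let $\kappa_i>0$ be the
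corresponding Gauss weights for $\Gamma$. Define
\[
  \Lambda(f)=\sum_{i=0}^r\kappa_i\,h(y_i)\,f(y_i).
\]
The masses $\kappa_ih(y_i)$ are positive by Lemma~\ref{lem:positive}. So
Lemma~\ref{lem:weight} gives a positive polynomial weight $\rho$ that
represents $\Lambda$ on $\Pol_{2r+1}$. For $f\in\Pol_r$ we have
$\int_I\He_{r+1}f\rho\,dt=\Lambda(\He_{r+1}f)=0$. Hence $g_{r+1}$ is a multiple
of $\He_{r+1}$, and $\pi$ is a multiple of $\He_r$.

The Gauss rule is exact on $\Pol_{2r+1}$, so
\[
  \Lambda(\He_j)=\int h\,\He_j\,d\Gamma=j!\,d_j,\qquad 0\le j\le r .
\]
In particular $\Lambda(1)=1$, and thus $\ell=\Lambda$ on $\Pol_r$. It follows
that
\[
  \He_r^\sharp(z)=\sum_{k=0}^r\frac{r!}{(r-k)!}\,\Lambda(\He_{r-k})\,z^k
  =r!\sum_{k=0}^rd_{r-k}z^k=r!\prod_{k=1}^r(z-\zeta_k).
\]
So $\chi$ has the prescribed roots. The statement on $\Vs$ is
Theorem~\ref{thm:forward}(b).

(b) The zeros of $g_{r+1}$ are simple and lie in $I$. By Rolle's theorem we
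can normalize $\pi(t)=\prod_{i=1}^r(t-\eta_i)$ with $\eta_i\in I$. Then
$\pi^{(k)}(t)=k!\,e_{r-k}(t-\eta_1,\dots,t-\eta_r)$. For a weight $\rho$ of
total mass one and $s\ne0$, this gives
\[
  s^r\pi^\sharp(1/s)=\int_I\Phi\bigl(s(t-\eta_1),\dots,s(t-\eta_r)\bigr)
  \rho(t)\,dt,\qquad \Phi=\sum_{j=0}^r(r-j)!\,e_j .
\]
Here $\Phi(\xi,\dots,\xi)=r!\sum_{j=0}^r\xi^j/j!$. Let $s$ be real with
$|s|T\le(r+1)/4$. By Theorem~\ref{thm:GWS} and Lemma~\ref{lem:exp}, the factor
$\Phi(\cdots)$ in the integral has no zero on $I$. It is real and continuous,
so the integral is not zero, and $s$ is not an expansion point.

For the last statement, choose $T$ large in (a), and recall that $0$ is never
an expansion point.
\end{proof}

\begin{remark}\label{rem:irka}
For several inputs, let the $s_k$ be distinct and let tangential directions
$b_k\in\C^p$ be given, with conjugate directions at conjugate points. There is
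a real $\omega\in\Pol_{r-1}^p$ with $\omega(1/s_k)=b_k$, and it is the
transform of an input $u_r$. By Theorem~\ref{thm:forward}(a), SYLTDMOR2 then
yields the tangential Krylov subspace. Applying the method to $(E^T,A^T,C^T)$
yields $W$ in the same way. In particular, if IRKA converges to an
asymptotically stable ROM with simple poles, that ROM is a two-sided SYLTDMOR2
model for some weight on every sufficiently long interval.
\end{remark}

The original method has no such converse.

\begin{proposition}\label{prop:syl1}
For every positive weight, every $t_0$ and every $r\ge3$, the expansion points
of SYLTDMOR1 satisfy $\sum_{k}s_k^{-2}>0$. In particular, they cannot all lie
on the imaginary axis.
\end{proposition}

\begin{proof}
Translate so that $t_0=0$. If $\chi=z^m-c_1z^{m-1}+c_2z^{m-2}-\cdots$, then
$\pi$ is a multiple of $t^m-mc_1t^{m-1}+m(m-1)c_2t^{m-2}-\cdots$. Its zeros
$\eta_1,\dots,\eta_m$ are real and distinct, and their mean is $c_1$. Hence
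\[
  0<\sum_i(\eta_i-c_1)^2=m(m-1)(c_1^2-2c_2)=m(m-1)\sum_ks_k^{-2}.\qedhere
\]
\end{proof}

\subsection{Expansion Points of the Classical Families}

It remains to decide when the expansion points are distinct. As in
\cite{HunS18}, the polynomials are taken on their standard intervals, and
$t_0=0$. For SYLTDMOR2 with Hermite and Laguerre polynomials, $S$ is triangular
and the only point is $\infty$ or $1$, respectively \cite{HunS18}.

\subsubsection{Jacobi Polynomials in \emph{SYLTDMOR2}}

For parameters $a,b>-1$ the matrix $S$ is tridiagonal, and
\cite[Table~1]{HunS18} gives
\begin{equation}\label{eq:jacobi}
  \beta_i=\frac{2(a-b)}{n_i(n_i+2)},\qquad
  \alpha_{i-1}\gamma_i=-\frac{4(a+i)(b+i)}{n_i^2(n_i^2-1)},\qquad
  n_i=a+b+2i .
\end{equation}
The products are negative for $i\ge2$. So a diagonal similarity takes $S$ to
$\diag(\beta_1,\dots,\beta_r)+N$, where $N$ is real, skew-symmetric and
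tridiagonal with nonzero off-diagonal entries. A unit eigenvector $v$ gives
$\re\zeta=\sum_i\beta_i|v_i|^2$, which has the sign of $a-b$. If $a=b$, the
matrix is normal. Its eigenspaces are one-dimensional, because an eigenvector
is determined by its first entry. Hence its eigenvalues are simple.

\subsubsection{Laguerre and Hermite Polynomials in \emph{SYLTDMOR1}}

For Laguerre polynomials $g_r^{(k)}(0)=(-1)^k\binom rk$, so
$g_r^\sharp=(1-z)^r$. By \eqref{eq:shift}, $z\pi^\sharp=(1-z)^r-1$. The roots
of $\chi$ are therefore $1-\epsilon$, where $\epsilon^r=1$ and $\epsilon\ne1$.

Hermite polynomials, and Jacobi polynomials with $a=b$, are multiples of
$\sum_jc_jt^{r-2j}/(r-2j)!$ with nonzero $c_j$, $0\le j\le r/2$. Then
$s^m\chi(1/s)$ is a multiple of
\begin{equation}\label{eq:f}
  f(s)=\sum_{j=0}^Jc_js^{2j},\qquad J=\lfloor(r-1)/2\rfloor .
\end{equation}
The finite expansion points are the zeros of $f$. For even $r$ there is also a
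simple point $\infty$. In the Hermite case $c_j=(-1/4)^j/j!$, so $f$ is a
truncated exponential series in $-s^2/4$. Such a polynomial differs from its
derivative by a monomial, so its zeros are simple.

\subsubsection{Gegenbauer Polynomials in \emph{SYLTDMOR1}}

Let $a=b>-1$, which includes the Legendre and both Chebychev families. With
$\nu=r+a+\frac12$, we can take $c_0=1$ and
\begin{equation}\label{eq:cj}
  4j(j-\nu)\,c_j=c_{j-1}
\end{equation}
by the explicit formulas in \cite[Section~22.3]{AbrS64}. The $c_j$ alternate in
sign, so $f$ is positive on the imaginary axis. Since $f$ is even, it suffices
to exclude a multiple zero $s_0$ with $\re s_0>0$.

Let $K=K_\nu$ be the modified Bessel function, $F=s^{-\nu}f$ and
$\vartheta=s\,d/ds$. We have $(\vartheta^2-\nu^2-s^2)K=0$, while \eqref{eq:cj}
gives $(\vartheta^2-\nu^2-s^2)F=-c_Js^{2J+2-\nu}$. Hence
$\Delta=K\,\vartheta F-F\,\vartheta K$ satisfies
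\begin{equation}\label{eq:wronski}
  \Delta'=-c_J\varphi,\qquad \varphi(s)=s^\mu K(s),\qquad \mu=2J+1-\nu<\nu .
\end{equation}
A multiple zero of $f$ is a zero of $\Delta$. We show that
$\Delta(s_0)\ne0$.

\textbf{Positivity of the logarithmic derivative.} For $\re s>0$, the function
$Q(x)=K(sx)$ decays exponentially and solves $(xQ')'=(s^2x+\nu^2/x)Q$.
Multiplying by $\bar Q$ and integrating over $[1,\infty)$ gives the classical
identity
\[
  -K'(s)\overline{K(s)}
  =\frac1s\int_1^\infty\Bigl(x|Q'|^2+\frac{\nu^2}{x}|Q|^2\Bigr)dx
   +s\int_1^\infty x|Q|^2\,dx .
\]
The first integrand is at least $2\nu|Q||Q'|\ge-\nu(|Q|^2)'$, so the first
integral is at least $\nu|K(s)|^2$. Thus $K(s)\ne0$, and
$\psi=-\varphi'/\varphi=-K'/K-\mu/s$ satisfies
\[
  \re\psi(s)>(\nu-\mu)\re(1/s)>0 .
\]

\textbf{Integration along a path of steepest descent.} As $s\to\infty$ in the
right half-plane, $K$ and $-K'$ are uniformly asymptotic to the same multiple
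of $s^{-1/2}e^{-s}$ \cite[Section~9.7]{AbrS64}. Hence $\psi\to1$, and $1/\psi$
is bounded on $\re s\ge\re s_0$. The solution of
\[
  \sigma'(x)=1/\psi(\sigma(x)),\qquad \sigma(0)=s_0,
\]
has increasing real part, so it exists for all $x\ge0$. Along it,
$\varphi(\sigma(x))=\varphi(s_0)e^{-x}$. Since $\varphi$ has no zeros in the
half-plane, $\sigma(x)\to\infty$. Then $\sigma'(x)\to1$, so $\sigma(x)/x\to1$
and $\Delta(\sigma(x))\to0$. Integrating \eqref{eq:wronski} gives
\[
  \Delta(s_0)=c_J\,\varphi(s_0)\int_0^\infty
  \frac{e^{-x}}{\psi(\sigma(x))}\,dx .
\]
The integral has positive real part, so $\Delta(s_0)\ne0$.

\medskip
Together, these computations prove the following statement.

\begin{proposition}[Expansion points of the classical families]
\label{prop:classical}
Take the polynomials on their standard intervals, and let $t_0=0$.
\begin{enumerate}
\item[(a)] For SYLTDMOR2 with Jacobi polynomials and $a=b$, the expansion
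points are distinct for every $r$, and the finite ones are purely imaginary.
They lie in the open right half-plane if $a>b$, and in the open left half-plane
if $a<b$.
\item[(b)] For SYLTDMOR1 with Laguerre polynomials, Hermite polynomials, or
Jacobi polynomials with $a=b$, the expansion points are distinct for every
$r\ge2$. In the Laguerre case they are $1/(1-\epsilon)$ with $\epsilon^r=1$,
$\epsilon\ne1$. In the Jacobi case, half of the finite points lie in the open
left half-plane.
\end{enumerate}
\end{proposition}

Combining (a) with Theorem~\ref{thm:forward}, the Jacobi version of
\eqref{eq:syl2} is uniquely solvable for all asymptotically stable systems with
invertible $E$ if and only if $a\ge b$.

\section{Examples}\label{sec:examples}

\subsection{No Moment Matching at Zero}

Take SYLTDMOR1 with Laguerre polynomials, $r=2$, $t_0=0$, $x_0=0$ and $u=1$.
The eigenvalues of $(-\tilde A,\tilde E)$ are $0$ and $\frac12$. For $E=I_2$,
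$A=\diag(-1,-2)$ and $B^T=C=[1,1]$, the space $\Vs$ is spanned by $[5,3]^T$.
With $W=V$ we get
\[
  G(s)=\frac1{s+1}+\frac1{s+2},\qquad G_r(s)=\frac{64}{34s+43}.
\]
Both equal $\frac{16}{15}$ at $s=\frac12$, but
$G(0)=\frac32\ne\frac{64}{43}=G_r(0)$.

\subsection{Jacobi Polynomials with Double Expansion Points}\label{sec:ex2}

Take SYLTDMOR2 with $r=4$ and $a=b+1$. Put $\delta=a+b+6$ and
$\xi_i=1/n_i=1/(\delta+2i-6)$. Then \eqref{eq:jacobi} becomes
$\beta_i=\xi_i-\xi_{i+1}$ and $\alpha_{i-1}\gamma_i=-\xi_i^2$. The leading
principal minors of $zI-S$ satisfy
$D_i=(z-\xi_i+\xi_{i+1})D_{i-1}+\xi_i^2D_{i-2}$, which gives
\begin{align*}
  D_1&=z-2\xi_1\xi_2,\\
  D_2&=z^2-4\xi_1\xi_3z+\xi_1\xi_3,\\
  D_3&=z^3-6\xi_1\xi_4z^2+2\xi_1\xi_4z-4\xi_1\xi_2\xi_3\xi_4,\\
  \chi=D_4&=z^4-\frac{8z^3-3z^2}{\delta^2-16}
           -\frac{12z-1}{(\delta^2-16)(\delta^2-4)} .
\end{align*}
For $\delta^2=128/5$ we obtain
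\[
  \chi(z)=z^4-\tfrac56z^3+\tfrac5{16}z^2-\tfrac{25}{432}z+\tfrac{25}{5184}
  =\bigl(z^2-\tfrac5{12}z+\tfrac5{72}\bigr)^2 .
\]
The corresponding parameters
\[
  a=\tfrac45\sqrt{10}-\tfrac52\approx0.030,\qquad
  b=\tfrac45\sqrt{10}-\tfrac72\approx-0.970
\]
are admissible. The expansion points $3\pm\mathrm{i}\sqrt{27/5}$ are both
double, so \cite[Theorem~4.4]{HunS18} does not apply. For a nonzero constant
input, Theorem~\ref{thm:forward} shows that $G$ and $G'$ are interpolated at
both points, provided that the two solvability assumptions hold.

\subsection{A Weight for Prescribed Expansion Points}

We illustrate Theorem~\ref{thm:converse} with $r=2$, $I=[-2\sqrt2,2\sqrt2]$ and
$s_1=s_2=8$. Here $h(t)=1-t/4+(t^2-1)/64$. The functional $\Lambda$ has mass
$\frac{21}{32}$ at $0$ and masses $\frac{11}{64}\mp\frac{\sqrt3}{24}$ at
$\pm\sqrt3$. Thus $\Lambda(t)=-\frac14$ and $\Lambda(t^2)=\frac{33}{32}$. For
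$\pi=t^2-1$ we find
\[
  \pi^\sharp(z)=\tfrac1{32}-\tfrac12z+2z^2=2\bigl(z-\tfrac18\bigr)^2 .
\]
Every positive weight on $I$ that agrees with $\Lambda$ on $\Pol_5$ therefore
produces a double expansion point at $s=8$.

\section{Concluding Remarks}\label{sec:conclusion}

Whenever it is uniquely solvable, each of the two time domain methods is an
interpolation method. The polynomial $\chi$ fixes the points, and the
polynomial $\omega$ fixes the directions and the cancellations. Conversely,
SYLTDMOR2 reaches every list of nonzero expansion points that is closed under
conjugation, once the weight is free and the interval is long enough. The
restriction observed in \cite{HunS18} therefore comes from fixing a classical
weight and an interval. For SYLTDMOR1, a restriction remains for every weight.

Theorem~\ref{thm:converse} constructs the weight from given points and does not
help to find good ones. The best threshold for $T\min_k|s_k|$, which lies
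between $(r+1)/4$ and $16r$, remains open. So does the description of all
Jacobi parameters with multiple expansion points.

\end{document}
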